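# Broadcasting subject to State Masking: A Low-SNR Rate-Leakage Region and an Unbounded Loss of Finite-Letter Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar two-receiver Gaussian broadcast channel with private messages and independent additive states. The states are known noncausally at the transmitter and must be masked from both receivers. We determine the exact rate-leakage region in the limit where the signal-to-noise ratio of the weak receiver vanishes and its interference-to-noise ratio grows in inverse proportion. The result shows that the region previously stated for this channel is incorrect. We then show that Marton–Gel'fand–Pinsker coding over a fixed number $n$ of letters cannot reach this limit, whatever its auxiliary variables. On an explicit part of the boundary, its excess leakage has order between $1/n$ and $(\log n)/n$. Moreover, for every $n$ there are channels of this type, and leakage levels, for which $n$-letter coding delivers an arbitrarily small fraction of the achievable rate.

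## I. Introduction

A transmitter sends a private message to each of two receivers over a state-dependent broadcast channel (BC). It knows the state sequence in advance and wants both receivers to learn as little as possible about it.

Gel'fand and Pinsker (G-P) [3] found the capacity of the single-user channel with noncausal state information. Costa [4] proved that known Gaussian interference costs nothing on the Gaussian channel, and Cohen and Lapidoth [5] extended this to other interference laws. Marton [6] gave the classical inner bound for the BC, and Bergmans [7] proved the Gaussian converse. Steinberg and Shamai [8] combined Marton and G-P coding for the BC with state.

Merhav and Shamai [9] introduced state masking and solved the single-user problem. Masking a state or a source from a separate eavesdropper was studied in [10], [11]. Dikshtein and Shamai [1] posed the broadcast problem and stated a closed-form region for the scalar Gaussian BC, which was extended to multiple antennas in [2]. Their leakage analysis treats the codeword of the other user as memoryless noise. It is known, however, that a good code does not look like noise to a stronger receiver [12].

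Coding over several letters is known to improve the Han–Kobayashi [13] and Marton [14] bounds on certain discrete channels. A counterexample to the optimality of Gaussian Han–Kobayashi coding appears in [15], and Gaussian networks with many terminals can have uncomputable capacity [16]. For quantum channels, an unbounded number of letters may be needed to detect capacity [17]. We know of no earlier scalar Gaussian channel model with two receivers in which every fixed number of letters can lose an unbounded factor in rate.

In this work we show that the Gaussian model of [1] has this property. We find its exact region in a limit of low signal-to-noise ratio and strong interference at the weak receiver (Theorem 1). On part of the boundary we determine, up to a logarithm, how far $n$-letter Marton–G-P coding stays from this region (Theorem 2). We then deduce the unbounded loss, on a channel that depends on $n$ (Theorem 3).

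In the optimal scheme the auxiliary variable is an entire vector quantizer, chosen to fit the state slightly *worse* than a typical one. Selecting a signal by its correlation with the interference goes back to [18], and lowering output uncertainty by quantization appears in [19]. The new ingredients are the reversed bias, which lets one signal both carry a message and mask the state, and a dimension-dependent converse.

## II. Notations and Problem Formulation

Logarithms are natural, and $|x|$ is the Euclidean norm. For random vectors in $\mathbb R^n$ we write $\langle A,B\rangle=\frac1n\mathbb E[A\cdot B]$ and $\|A\|^2=\langle A,A\rangle$.

The channel is
$$Y_k=X+S_k+Z_k,\qquad k=1,2,$$
where $S_k\sim\mathcal N(0,Q_k)$ and $Z_k\sim\mathcal N(0,N_k)$ are mutually independent and memoryless. The encoder observes two independent uniform messages $M_1,M_2$ and the whole sequence of states $\mathbf S=(S_1,S_2)$. It may use private randomness, as in the proofs of [1], and it must satisfy $|X^n|^2\le nP$.

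**Definition 1.** A quadruple $(R_1,R_2,E_1,E_2)$ is achievable if there are codes of rates $R_1,R_2$ with vanishing error probability and $\limsup\frac1nI(\mathbf S^n;Y_k^n)\le E_k$ for $k=1,2$. The closure of the set of achievable quadruples is $\mathcal R$.

**Definition 2.** The $n$-letter region $\mathcal R^{(n)}$ consists of the quadruples with $R_1,R_2\ge0$ that satisfy
$$nR_1\le I(W,U;Y_1)-I(W,U;\mathbf S),\tag{1a}$$
$$nR_2\le I(W,V;Y_2)-I(W,V;\mathbf S),\tag{1b}$$
$$n(R_1+R_2)\le\min_kI(W;Y_k)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W)-I(W,U,V;\mathbf S),\tag{1c}$$
$$nE_1\ge I(\mathbf S;W,U,Y_1)+\min\big\{I(V;\mathbf S|W,U,Y_1),\,[I(V;U,\mathbf S,Y_1|W)-I(V;Y_2|W)]^+\big\},\tag{1d}$$
$$nE_2\ge I(\mathbf S;W,V,Y_2)+\min\big\{I(U;\mathbf S|W,V,Y_2),\,[I(U;V,\mathbf S,Y_2|W)-I(U;Y_1|W)]^+\big\}.\tag{1e}$$
Here $X,\mathbf S,Y_1,Y_2$ are blocks of $n$ letters. The law $P_{WUVX|\mathbf S}$ is arbitrary, subject to $\|X\|^2\le P$ and finiteness of the informations above.

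The rate bounds are those of [8] without a common message. The first terms of (1d) and (1e) are the leakages stated in [1]. The second terms account for the other user's codeword, in the spirit of the equivocation terms of [11]. The next proposition, proved in Appendix A, shows that they cannot be dropped.

**Proposition 1.**

(a) $\mathcal R$ is contained in the closure of $\bigcup_n\mathcal R^{(n)}$.

(b) Fix a law as in Definition 2 with finite-valued $W,U,V$. Draw the usual random codebooks of $L$ blocks: i.i.d. $W$-words and, for each of them, conditionally i.i.d. $U$-words and $V$-words at rates at most $I(U;Y_1|W)$ and $I(V;Y_2|W)$. For almost every sequence of codebooks, the following holds for every encoder. Suppose that the empirical law of $(\mathbf S,W,U,V,Y_1,Y_2)$ converges weakly, in probability, to the fixed law. Suppose also that each receiver reliably recovers the indices of the $W$-word and of its own word. Then the lower limits of the leakage rates obey (1d) and (1e).

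Thus $\mathcal R^{(n)}$ is an optimistic account of $n$-letter Marton–G-P coding. We do not need all its points to be achievable, since optimism only strengthens our impossibility results.

We parametrize the second receiver by
$$Q_2=\eta^{-2},\qquad N_2=\nu/\eta,$$
and let $\eta\to0$ with $P,Q_1,N_1,\nu>0$ fixed. Put $S=\eta S_2$ and $S'=S_1/\sqrt{Q_1}$, which are standard Gaussian. The second output is equivalent to
$$Y=\eta Y_2=S+\eta X+\sqrt{\nu\eta}\,Z,\tag{2}$$
with $Z$ standard Gaussian. The *normalization* of a quadruple is $(R_1,r,E_1,g)$, where
$$R_2=\eta r,\qquad E_2=\tfrac12\log(1+Q_2/N_2)-\eta g.$$
So $g$ measures the masking gain at receiver 2 relative to a silent transmitter.

## III. Main Results

Call $(a,b,P_1,P_2)$ *admissible* if $P_1,P_2\ge0$ and $a^2+b^2+P_1+P_2\le P$. The numbers $a$ and $b$ are the amplitudes spent on cancelling the two states. Define
$$N_e=P_1+N_1+(\sqrt{Q_1}-a)^2,\qquad F=\frac12\log\Big(1+\frac{b^2}{P_2+N_e}\Big)+\frac12\log\frac{N_e}{P_1+N_1}.$$
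Let $\mathcal L$ be the closed set of all $(R_1,r,E_1,g)$ such that, for some admissible parameters,
$$0\le R_1\le\frac12\log\Big(1+\frac{P_1}{N_1}\Big),\qquad0\le r\le\frac{P_2}{2\nu},\qquad E_1\ge F,\qquad g\le b+\frac{P_1+P_2}{2\nu}.\tag{3}$$

We begin with an inner bound, proved in Appendix B.

**Proposition 2.** Fix admissible parameters with $b,P_2>0$. There is a constant $C$ such that, for every sufficiently large $n$, the point
$$\Big(\frac12\log\Big(1+\frac{P_1}{N_1}\Big),\ \frac{P_2}{2\nu},\ F+C\frac{\log n}n,\ b+\frac{P_1+P_2}{2\nu}\Big)$$
is the limit, as $\eta\to0$, of normalized points of $\mathcal R^{(n)}$. If also $P_1>0$ and $a^2+b^2+P_1+P_2<P$, these points can be taken in $\mathcal R$.

The outer bound is proved in Appendix C.

**Proposition 3.** For all small $\eta$, every $n$ and every normalized point of $\mathcal R^{(n)}$, there are admissible parameters and a number $\varepsilon\ge0$ such that (3) holds up to errors $O(\sqrt\eta)$, with $F+\varepsilon$ in place of $F$. Moreover, if $b\ge b_0>0$, then
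$$r^2\le Cn(\varepsilon+\eta).\tag{4}$$
The constants depend only on $P,N_1,\nu$, an upper bound on $Q_1$ and, in (4), on $b_0$.

**Theorem 1.** Fix $P,Q_1,N_1,\nu>0$. As $\eta\to0$, the normalized region $\mathcal R$ converges to $\mathcal L$. That is, every point of $\mathcal L$ is a limit of normalized points of $\mathcal R$, and every subsequential limit of such points lies in $\mathcal L$.

*Proof.* The converse follows from Propositions 1(a) and 3, since the errors are uniform in $n$ and the admissible set is compact.

For the direct part, replacing $b$ by $|b|$ only relaxes (3). By continuity we may then assume $b,P_1,P_2>0$ and a strict power inequality. Apply Proposition 2 and let $n\to\infty$ sufficiently slowly as $\eta\to0$. ∎

**Corollary 1.** For all $P,Q_1,N_1,\nu>0$ and all sufficiently small $\eta$, the region stated in [1, Theorem 2] contains points that are not achievable. The same holds for the scalar case of [2, Theorem 1].

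*Proof.* With $\gamma=\rho_1=\rho_2=0$, the formula of [1] gives normalized points that converge to a point with $r=P/2\nu$ and $E_1=\frac12\log\big(1+\frac{Q_1}{P+N_1}\big)$. In (3), this value of $r$ forces $P_2=P$. Hence $F=\frac12\log(1+Q_1/N_1)>E_1$. ∎

Sending independent Gaussian noise at full power gives $g=P/2\nu$ in the limit. Whenever more masking than this is required at a positive rate $r$, no fixed number of letters suffices.

**Theorem 2.** Fix $P,Q_1,N_1,\nu>0$. Let $(R_1,r,E_1,g)\in\mathcal L$ have $r>0$ and $g>P/2\nu$, with $E_1$ minimal given the other three coordinates. Let $\Delta_n$ be the infimum of all $\Delta$ for which $(R_1,r,E_1+\Delta,g)$ is a subsequential limit of normalized points of $\mathcal R^{(n)}$ as $\eta\to0$. There are $c,C>0$, independent of $n$, such that
$$\Delta_n\ge\frac cn\quad\text{for all }n,\qquad\quad\Delta_n\le C\frac{\log n}n\quad\text{for all large }n.$$

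*Proof.* Apply Proposition 3 along a convergent sequence, and pass to a subsequence on which the parameters converge. The bound on $g$ gives $\lim b\ge g-P/2\nu>0$. Therefore (4) gives $\liminf\varepsilon\ge r^2/(Cn)$. The limiting parameters support $(R_1,r,g)$, so their value of $F$ is at least $E_1$. This proves the lower bound.

Parameters that attain $E_1$ have $b,P_2>0$, so Proposition 2 gives the upper bound. ∎

**Theorem 3.** For every $n$ and every $\delta>0$, there are a channel with $Q_1,Q_2>0$ and $0<N_1<N_2$, and a point $(0,R_2,E_1,E_2)\in\mathcal R$ with $R_2>0$, with the following property. The region $\mathcal R^{(n)}$ contains $(0,0,E_1,E_2)$, but every $(0,R_2',E_1,E_2)\in\mathcal R^{(n)}$ has $R_2'\le\delta R_2$.

*Proof.* Take $P=\nu=2$, $N_1=1$ and $Q_1=\xi$, where $\xi\to0$. Set
$$E_1=\tfrac12\log\tfrac32+\xi,\qquad g=\tfrac54-\xi.$$
The parameters $a=P_1=0$, $b=P_2=1$ allow $r=1/4$ and a masking gain of $5/4$. They give $F<\frac12\log\frac32+\frac\xi2$. By Theorem 1, we can choose $\eta\le\xi$ so small that $(0,\frac15,E_1,g)$ is a normalized point of $\mathcal R$. For small $\eta$, constant auxiliaries with $X$ equal to $-S$ plus standard Gaussian noise give the required point of $\mathcal R^{(n)}$ with zero rates.

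Now let $(0,r',E_1,g)$ be a normalized point of $\mathcal R^{(n)}$, and apply Proposition 3. We get $b+(2-b^2)/4\ge\frac54-o(1)$. The left side is strictly increasing for $|b|\le\sqrt2$, so $b\ge1-o(1)$. Since $P_2+N_e\le3-b^2+o(1)$, it follows that $F\ge\frac12\log\frac32-o(1)$. Thus $\varepsilon=o(1)$, and (4) gives $r'=o(1)$, uniformly over such points. Choose $\xi$ so small that $r'\le\delta/5$. ∎

## IV. Proofs Outline

### A. Inner Bound

To mask the state from receiver 2, the transmitter sends $-bS$. This exposes $S$ to receiver 1.

Let $e^{\psi_v(s)}$ be the density of $V$ given $S=s$. In the limit, the best signal for receiver 2 is $X_2=\nu\nabla\psi_V(S)$. This is a function of $(V,S)$, so it cannot hide $-bS$ as noise would. It can still do so by quantization, steering $X_2-bS$ toward a small set of points.

We let $V$ be a spherical code. Up to normalization, $\psi_V(s)$ is a *negative* multiple of the largest correlation between $s$ and a point of the code. Its gradient is then a quantizer of the required kind. The largest correlation is very unlikely to fall below its typical value, so this bias reveals only $O(\log n)$ nats per block.

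### B. Outer Bound

Given $S$, the output $Y$ carries only $O(\eta)$ nats per letter. We may therefore condition on it at negligible cost in $R_1$ and $E_1$. This splits the input power into $P_1$ and $P_2$ and leads to (3).

If the leakage bound is tight, then $Y$ is nearly a Gaussian-noise version of a negative multiple of $Y_1$. Under that law, an integration by parts shows that the G-P rate is not positive. A positive rate requires a constant relative entropy from that law *per block*, which gives (4).

## V. Conclusions

We found the limiting rate-leakage region of the Gaussian BC with state masking when the weak receiver has $Q_2=\eta^{-2}$ and $N_2=\nu/\eta$ with $\eta\to0$. The limit has a closed form, yet no finite-letter Marton–G-P region attains it, and the loss in rate can be an arbitrarily large factor.

We have not determined the region at fixed $\eta$. It also remains open whether a single channel defeats every $n$, and whether the logarithm in Theorem 2 is necessary.

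## Appendix A: Proof of Proposition 1

(a) Given a code of length $n$, take $W$ constant, $U=M_1$ and $V=M_2$. By Fano's inequality, (1a)–(1c) hold with rates $[R_k-o(1)]^+$. Also $I(\mathbf S;M_1,Y_1)\le I(\mathbf S;Y_1)+o(n)$, and the bracket in (1d) is at most $H(M_2|Y_2)=o(n)$. The same argument applies to (1e).

(b) Let $\bar Y$ be a finite quantization of $Y_1$ into boxes, and let $J_0$ be the index of the $W$-word. Put $B=[I(V;Y_2|W)-I(V;U,\bar Y|W)]^+$.

Fix $\delta>0$ and a sufficiently fine notion of typicality. For fixed $(j_0,u^L,\bar y^L)$, and given the $W$-word, the number of jointly typical $V$-words is binomial with mean at most $e^{L(B+\delta)}$. It exceeds $e^{L(B+2\delta)}$ with doubly exponentially small probability. There are only exponentially many triples, so almost surely this bound eventually holds for all of them. Hence, for every encoder as in the statement,
$$H(V^L|J_0,U^L,\bar Y^L)\le LB+o(L).$$

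Fano's inequality gives $I(\mathbf S^L;Y_1^L)\ge I(\mathbf S^L;J_0,U^L,\bar Y^L)-o(L)$. Since the state is i.i.d., any sequence $A^L$ satisfies $I(\mathbf S^L;A^L)\ge LI(\mathbf S_i;A_i)$, where $i$ is a uniformly random position. Apply this with and without $V^L$, and use lower semicontinuity of mutual information:
$$\liminf\tfrac1LI(\mathbf S^L;Y_1^L)\ge\max\{I(\mathbf S;W,U,\bar Y),\ I(\mathbf S;W,U,V,\bar Y)-B\}.$$
As the quantization is refined, the right side tends to that of (1d). The proof of (1e) is symmetric. ∎

## Appendix B: Proof of Proposition 2

### A. The auxiliary variable

Put
$$t=\frac{b\sqrt{P_2}}{P_2+N_e},\qquad\rho=\frac t{\sqrt{1+t^2}},\qquad K=\lceil(1-\rho^2)^{-n/2}\rceil,\qquad\kappa_0=\sqrt{\frac{P_2}{1-\rho^2}}.$$
Let $\pi$ be the law of $K$ independent uniform points $v=(c_1,\dots,c_K)$ on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For $\kappa\in[\kappa_0/2,2\kappa_0]$ define
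$$u_v(s)=-\frac\kappa\nu\max_jc_j\cdot s,\qquad\psi_v(s)=u_v(s)-\log\int e^{u_{v'}(s)}\pi(dv').$$
Given $\mathbf S$, draw $V=(C_1,\dots,C_K)$ from $e^{\psi_v(S)}\pi(dv)$. Let $J$ maximize $C_j\cdot S$, and let $\Lambda$ be the cosine of the angle between $C_J$ and $S$. Set
$$X_2=\nu\nabla\psi_V(S)=-\kappa\big(C_J-\mathbb E[C_J|S]\big).$$

A spherical cap of cosine $x$ has probability $\Theta(n^{-1/2}(1-x^2)^{n/2})$, uniformly on compact subsets of $(0,1)$ [20]. Let $\delta_n=A(\log n)/n$ with $A$ a large constant. For any fixed $s\ne0$ and large $n$, independence and the union bound give
$$\pi(\Lambda<\rho-\delta_n)\le e^{-n^2},\qquad\pi(\Lambda>\rho+\delta_n)\le1/n.$$
The density $e^{\psi_v(s)}$ decreases in $\Lambda$, so the second bound also holds given $S=s$. For $|s|\le n$ this density is at most $e^{O(n^{3/2})}$, so the first event has conditional probability at most $1/n$.

Thus $\mathbb E|\Lambda-\rho|=O(\delta_n)$ under both laws, uniformly in $\kappa$ and $0<|s|\le n$. The event $|S|>n$ contributes exponentially small terms below.

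Jensen's inequality gives $\psi_v(s)\le u_v(s)-\int u_{v'}(s)\pi(dv')$. Therefore
$$I(V;\mathbf S)=I(V;S)\le\mathbb E\psi_V(S)=O(n\delta_n).\tag{5}$$
By rotational symmetry, $\mathbb E[C_J|S]=\sqrt n\,\mathbb E[\Lambda|S]\,S/|S|$. Since $\mathbb E|S|=\sqrt n(1+O(1/n))$, we obtain
$$\|C_J-\mathbb E[C_J|S]\|^2=1-\rho^2+O(\delta_n),\qquad\langle C_J,S\rangle=\rho+O(\delta_n).\tag{6}$$
By continuity, we can fix $\kappa=\kappa_0+O(\delta_n)$ so that $\|X_2\|^2=P_2$ exactly.

Let $X_1\sim\mathcal N(0,P_1I)$ be independent of $(V,\mathbf S)$, and put $\alpha=P_1/(P_1+N_1)$. Take $W$ constant and
$$X=X_1+X_2-aS'-bS,\qquad U=X_1+\alpha(X-X_1+S_1).$$
The four summands of $X$ are orthogonal, so $\|X\|^2=a^2+b^2+P_1+P_2$.

### B. The rates

The vector $U-\alpha Y_1=X_1-\alpha(X_1+Z_1)$ is independent of $(Y_1,V,\mathbf S)$. As in [4], [5], this gives
$$R_1^*:=\tfrac1n[I(U;Y_1)-I(U;V,\mathbf S)]=\tfrac12\log(1+P_1/N_1).$$

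Put $R_2^*=\frac1n[I(V;Y)-I(V;S)]$. This is at most $\frac1nI(V;Y|S)\le\eta P/2\nu$. Using $e^{\psi_v(y)}\pi(dv)$ as a test posterior for $V$ given $Y=y$ gives
$$nR_2^*\ge\mathbb E[\psi_V(Y)-\psi_V(S)].$$

Fix $n$ and write $S_{(x)}=S+\sqrt xZ$. The function $\psi_v$ is Lipschitz, uniformly in $v$, and its gradient is continuous off finitely many hyperplanes. Since $Y=S_{(\nu\eta)}+\eta X$, dominated convergence gives
$$\eta^{-1}\mathbb E[\psi_V(Y)-\psi_V(S_{(\nu\eta)})]\to\mathbb E[\nabla\psi_V(S)\cdot X]=nP_2/\nu.$$
The logarithm of the density of $S$ given $V$ has gradient $\nabla\psi_V(s)-s$. The heat equation and an integration by parts give
$$\mathbb E[\psi_V(S_{(\nu\eta)})-\psi_V(S)]=-\frac12\int_0^{\nu\eta}\mathbb E\big[\nabla\psi_V(S_{(x)})\cdot(\nabla\psi_V(S)-S)\big]dx.$$
As $x\to0$, the integrand tends to $nP_2/\nu^2$, because $\mathbb E[X_2|S]=0$. Adding the two contributions,
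$$\liminf_{\eta\to0}R_2^*/\eta\ge P_2/2\nu.\tag{7}$$
For small $\eta$ the pair $(R_1^*,R_2^*)$ is therefore nonnegative, and it satisfies (1a)–(1c).

### C. The leakages

By (6),
$$\lambda:=\langle Y_1,C_J\rangle=-\sqrt{P_2(1-\rho^2)}-b\rho+O(\delta_n).$$
Since $\|Y_1\|^2=P_2+b^2+N_e$ and $\|C_J\|=1$, we have
$$\omega^2:=\|Y_1-\lambda C_J\|^2=N_e+(1-\rho^2)(b-t\sqrt{P_2})^2+O(\delta_n).$$
Define
$$E_1^*=\frac{I(V;Y)+\log K}n+\frac12\log\frac{\omega^2}{P_1+N_1},\qquad E_2^*=\frac12\log\frac{\|Y_2\|^2}{P_1+N_2}-R_2^*.$$
Our choice of $t$ gives
$$N_e(1+t^2)+(b-t\sqrt{P_2})^2=N_e\Big(1+\frac{b^2}{P_2+N_e}\Big).$$
Together with (5), this shows that $E_1^*=F+O(\delta_n)+O(\eta)$. Also $\eta^2\|Y_2\|^2=1+\nu\eta-2b\eta+O(\eta^2)$. By (7), the masking gain corresponding to $E_2^*$ is at least $b+(P_1+P_2)/2\nu-o(1)$.

The right side of (1d) is at most
$$I(\mathbf S;U,V,Y_1)=I(\mathbf S;V,Y_1)=I(V;S)+h(Y_1|V)-h(X_1+Z_1)\le nE_1^*.$$
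Here we used $h(Y_1|V)\le\log K+\frac n2\log2\pi e\omega^2$ and $I(V;S)\le I(V;Y)$.

The bracket in (1e) equals $[\frac n2\log(1+P_1/N_2)-nR_1^*]^+$, which vanishes once $N_2\ge N_1$. The remaining term is
$$I(\mathbf S;V,Y_2)=h(Y_2)-nR_2^*-h(X_1+Z_2)\le nE_2^*.$$
Hence $(R_1^*,R_2^*,E_1^*,E_2^*)\in\mathcal R^{(n)}$. Rates may be lowered and leakages raised, so the first assertion follows.

### D. The code

Assume $P_1>0$ and $\|X\|^2<P$. Fix $n$, a small $\eta$ and then a small $\delta>0$. We code over $L\to\infty$ blocks, with total length $\ell=nL$.

We use the soft-covering lemma for general alphabets [21]. Suppose a random $P_A$-codebook has rate above $I(A;B)<\infty$, and a uniformly chosen word is passed through $P_{B|A}$. Then the expected total variation distance between the output law and $P_B^L$ tends to zero.

Now start instead from an i.i.d. sequence $B^L$, and select a word with probability proportional to its likelihood [22]. The resulting joint law is close in total variation to the one just described. After averaging over the codebook, it is close to $P_{AB}^L$.

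*Codebook generation.* Draw independent i.i.d. codebooks for $V$ and $U$, at rates $I(V;Y)-\delta$ and $I(U;Y_1)-\delta$ per block. Divide them into message bins of rates $I(V;\mathbf S)+\delta$ and $I(U;V,\mathbf S)+\delta$.

*Encoding.* Select a $V$-word from the bin of $M_2$ by its likelihood given $\mathbf S^L$. Then select a $U$-word from the bin of $M_1$ by its likelihood given $(V^L,\mathbf S^L)$. These words and the state determine $X^L$.

Send zero instead if the empirical mean of $|X|^2$, $|X+S_2|^2$ or $|X+S_1-\lambda C_J|^2$ exceeds its nominal value by $\delta$. This rule enforces the power constraint, and it is invoked with vanishing probability.

*Decoding.* By soft covering, up to vanishing total variation, each receiver sees a uniform word of its own codebook through the nominal memoryless channel. Both therefore decode reliably, at message rates $R_k^*-2\delta/n$. Fix codebooks for which the error probability and the probability of sending zero both vanish.

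*Leakage.* In what follows we omit terms $o(\ell)+O(\delta\ell)$. The encoder's checks, and uniform integrability of the Gaussian energies, bound the second moments of the outputs. Conditioning on $(V^L,J^L)$ in the first case, we get
$$h(Y_1^\ell)\le L[I(V;Y)+\log K]+\tfrac\ell2\log2\pi e\omega^2,\qquad h(Y_2^\ell)\le\tfrac\ell2\log2\pi e\|Y_2\|^2.$$
Fano's inequality at receiver 1 gives
$$h(Y_1^\ell|\mathbf S^\ell)\ge h(Y_1^\ell|M_2,\mathbf S^\ell)\ge\ell R_1^*+h(Z_1^\ell)=\tfrac\ell2\log2\pi e(P_1+N_1).$$
Add noise of variance $N_2-N_1$ and apply the conditional entropy power inequality [7]. With Fano's inequality at receiver 2, this gives
$$h(Y_2^\ell|\mathbf S^\ell)\ge\ell R_2^*+h(Y_2^\ell|M_2,\mathbf S^\ell)\ge\ell R_2^*+\tfrac\ell2\log2\pi e(P_1+N_2).$$
Subtracting and letting $\delta\to0$ shows that $(R_1^*,R_2^*,E_1^*,E_2^*)\in\mathcal R$. ∎

## Appendix C: Proof of Proposition 3

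Fix a law as in Definition 2, and put
$$\bar V=(W,V),\qquad\Omega=(\bar V,S,Y),\qquad\hat X=\mathbb E[X|\Omega],\qquad\theta=\frac{n\eta P}{2\nu}.$$

We use two consequences of the maximum-entropy property of the Gaussian law. First, if $(A,B,X)$ is independent of $Z$ and $B$ includes $S$, then (2) gives
$$I(A;Y|B)\le\theta.\tag{8}$$
Second, for independent standard Gaussian vectors $G_i\in\mathbb R^n$ and any square-integrable $A\in\mathbb R^n$,
$$I(\{G_i\};A)\ge\frac n2\log\frac{\|A\|^2}{\|A\|^2-\sum_i\langle A,G_i\rangle^2}.\tag{9}$$

### A. The parameters

Define
$$b=-\langle X,S\rangle,\quad a=-\langle X-\hat X,S'\rangle,\quad P_1=\|X-\hat X\|^2-a^2,\quad P_2=\|\hat X\|^2-b^2.$$
Since $\langle\hat X,S\rangle=-b$, the Cauchy–Schwarz inequality gives $P_1,P_2\ge0$. Also $a^2+b^2+P_1+P_2=\|X\|^2$, so the parameters are admissible.

By (1b),
$$0\le nR_2\le I(\bar V;Y)-I(\bar V;S)-I(\bar V;S'|S)\le I(\bar V;Y|S)-I(\bar V;S'|S).\tag{10}$$
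Hence (8) gives $I(S';\bar V,S)\le\theta$ and $I(S';\Omega)\le2\theta$. A law with mean $x$ has relative entropy at least $|x|^2/2$ from the standard Gaussian. Therefore
$$\|\mathbb E[S'|\Omega]\|^2=O(\eta),\qquad\langle X,S'\rangle=-a+O(\sqrt\eta).\tag{11}$$

### B. The rates and the second leakage

Choose $k=2$ in (1c) and rearrange:
$$nR_1\le[I(\bar V;Y)-I(\bar V;\mathbf S)]+[I(U;Y_1|W)-I(U;V,\mathbf S|W)]\le\theta+I(U;Y_1|\bar V,\mathbf S).$$
By (8), the right side is at most $2\theta+h(Y_1|\Omega,S')-h(Z_1)$. Since $\|X-\hat X+aS'\|^2=P_1$, we obtain $R_1\le\frac12\log(1+P_1/N_1)+O(\eta)$.

In Gaussian noise, mutual information is half the integral of the minimum mean-square error over the signal-to-noise ratio [23]. That error is nonincreasing, so
$$I(X;Y|\bar V,S)\ge\frac{n\eta}{2\nu}\|X-\hat X\|^2.\tag{12}$$
Also $I(X;Y|S)\le\frac{n\eta}{2\nu}(\|X\|^2-b^2)$. Now $I(\bar V;Y|S)=I(X;Y|S)-I(X;Y|\bar V,S)$, so (10) gives $r\le P_2/2\nu$.

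By (1e) and (9),
$$E_2\ge\frac1nI(\mathbf S;Y)\ge\frac12\log\frac{1+\nu\eta-2b\eta}{\nu\eta+\eta^2(\|X\|^2-b^2-\langle X,S'\rangle^2)}.$$
With (11), this gives $g\le b+(P_1+P_2)/2\nu+O(\sqrt\eta)$.

### C. The first leakage

Set $T=\bar V$ if the first term attains the minimum in (1d), and $T=W$ otherwise. In both cases,
$$nE_1\ge I(\mathbf S;T,Y_1)+I(\bar V;Y_1|T,\mathbf S)-\theta.$$
The first case is immediate. In the second, use $I(V;Y_2|W)\le I(V;\mathbf S|W)+\theta$, which follows from (8). The chain rule now gives
$$nE_1\ge I(S;T)+I(S,\bar V;Y_1|T)+I(S';Y_1|S,\bar V)-\theta.\tag{13}$$

Put $\sigma^2=1-b^2/\|Y_1\|^2$ and define
$$n\varepsilon=I(S;T)+I(S,\bar V;Y_1|T)+\tfrac n2\log\sigma^2.\tag{14}$$
The two informations sum to at least $I(S;Y_1)$, so $\varepsilon\ge0$ by (9). By (11), $\|Y_1\|^2=b^2+P_2+N_e+O(\sqrt\eta)$. Moreover $\|Y_1\|^2-b^2\ge N_1$. Hence $-\frac12\log\sigma^2$ equals the first term of $F$ up to $O(\sqrt\eta)$.

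For the third term of (13),
$$\begin{aligned}I(S';Y_1|S,\bar V)&=I(S';Y_1,\Omega)-I(S';S,\bar V)-I(S';Y|Y_1,S,\bar V)\\&\ge I(S';Y_1-\hat X)-2\theta\ \ge\ \frac n2\log\frac{N_e}{P_1+N_1}-2\theta.\end{aligned}$$
The last step is (9), with $\|Y_1-\hat X\|^2=N_e$ and $\langle Y_1-\hat X,S'\rangle=\sqrt{Q_1}-a$. Thus $E_1\ge F+\varepsilon-O(\sqrt\eta)$.

### D. The dimension-dependent bound

Assume $b\ge b_0$. Put $\beta=-b/\|Y_1\|^2$, so that $\|S-\beta Y_1\|^2=\sigma^2$. Both $-\beta$ and $\sigma^2$ lie between positive constants.

*A reference law.* Let $\mathbb P$ be the true law of $(\Omega,Y_1)$. Define $\mathbb Q$ in three steps:

1. Draw $(T,Y_1)$ from $\mathbb P$.
2. Set $Y=\beta Y_1+G$, where $G\sim\mathcal N(0,\sigma^2I)$ is independent of $(T,Y_1)$.
3. Draw the rest of $\Omega$ from $\mathbb P(\cdot|T,Y)$.

Then
$$d:=D(\mathbb P\|\mathbb Q)=\frac n2\log2\pi\sigma^2+\frac{n\|Y-\beta Y_1\|^2}{2\sigma^2}-h(Y|T)+I(\Omega;Y_1|T).$$
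We compare this with (14). By (2), $\|Y-\beta Y_1\|^2=\sigma^2+O(\eta)$. By (8), $I(\Omega;Y_1|T)\le I(S,\bar V;Y_1|T)+\theta$. Finally,
$$h(S|T)-h(Y|T)=h(S|Y,T)-h(Y|S,T)\le h(Y-S)-h(\sqrt{\nu\eta}Z)\le\theta.$$
It follows that
$$d\le n\varepsilon+O(n\eta).\tag{15}$$
If $d>1$, then (4) follows from (15) and $r\le P/2\nu$. So assume $d\le1$.

*Change of measure.* Under either law write $G=Y-\beta Y_1$. Extend each law by a copy $G'$ of $G$ that is conditionally independent of $G$ given $\Omega$. By the chain rule, the extended laws have relative entropy at most $2d$.

Define two functions of $(T,Y)$:
$$\mu=\mathbb E_{\mathbb Q}[G|T,Y],\qquad w=\mathbb E_{\mathbb Q}[|G|^2|T,Y].$$
For each value of $T$, they are smooth in $Y$ and of polynomial growth. They satisfy $|\mu|^2\le w$. Differentiating the Gaussian kernel gives
$$\operatorname{div}\mu=n-(w-|\mu|^2)/\sigma^2.\tag{16}$$

We claim that every $\zeta$ with $|\zeta|\le C(n+|G|^2+|G'|^2+w)$ is $\mathbb P$-integrable and satisfies
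$$\mathbb E_{\mathbb P}\zeta\le\mathbb E_{\mathbb Q}\zeta+O(n\sqrt d).\tag{17}$$
This is a weighted Pinsker inequality in the sense of [24]. To prove it, put $\bar\zeta=\zeta/(C'n)$. Under $\mathbb Q$, each of $G,G'$ is $\mathcal N(0,\sigma^2I)$. For a large constant $C'$, the Hölder and Jensen inequalities therefore give $\mathbb E_{\mathbb Q}e^{|\bar\zeta|}\le2$.

For $0<x\le\frac12$ we have $e^{xz}\le1+xz+2x^2e^{|z|}$. The Donsker–Varadhan inequality now gives integrability and
$$\mathbb E_{\mathbb P}\bar\zeta\le\frac{2d+\log\mathbb E_{\mathbb Q}e^{x\bar\zeta}}x\le\mathbb E_{\mathbb Q}\bar\zeta+\frac{2d}x+4x.$$
Taking $x=\sqrt d/2$ proves (17). The case $d=0$ is trivial.

*A test channel.* Let
$$\varphi=-\frac Y\beta+\Big(\frac1\beta-\frac\nu{\sigma^2}\Big)\mu.$$
Bound $h(S|Y,\bar V)$ by the cross-entropy with $\mathcal N(Y+\eta\varphi,\nu\eta I)$. Gaussian integration by parts gives $\mathbb E[\varphi\cdot Z]=\sqrt{\nu\eta}\,\mathbb E\operatorname{div}\varphi$. Therefore
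$$h(S|Y,\bar V)\le\frac n2\log(2\pi e\nu\eta)+\frac{n\eta}{2\nu}\|X+\varphi\|^2+\eta\,\mathbb E\operatorname{div}\varphi.$$
By (10),
$$nR_2\le h(Y)-h(S)+h(S|Y,\bar V)-h(Y|S,\bar V).$$
Here $h(Y)-h(S)\le n\eta(\nu/2-b)+O(n\eta^2)$. By (12),
$$h(Y|S,\bar V)\ge\frac n2\log(2\pi e\nu\eta)+\frac{n\eta}{2\nu}\|X-\hat X\|^2.$$
Since $\varphi$ is a function of $\Omega$, we have $\|X+\varphi\|^2=\|X-\hat X\|^2+\|\hat X+\varphi\|^2$. Combining these relations gives
$$r\le\frac\nu2-b+\frac{\|\hat X+\varphi\|^2}{2\nu}+\frac1n\mathbb E\operatorname{div}\varphi+O(\eta).\tag{18}$$

*Evaluation.* Put
$$H=\frac{\mu-G}\beta-\frac{\nu\mu}{\sigma^2},$$
and define $H'$ in the same way from $G'$. Under $\mathbb P$, the noise $Z_1$ is independent of $\Omega$. Thus
$$\hat X+\varphi=\mathbb E_{\mathbb P}[H|\Omega]-\mathbb E_{\mathbb P}[S_1|\Omega].$$
The first vector on the right has expected squared length $\mathbb E_{\mathbb P}[H\cdot H']$, which is $O(n)$ by (17). The second has expected squared length $O(n\eta)$ by (11). So (18) becomes
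$$r\le\frac1n\mathbb E_{\mathbb P}\Phi+O(\sqrt\eta),\qquad\Phi=n\Big(\frac\nu2-b\Big)+\frac{H\cdot H'}{2\nu}+\operatorname{div}\varphi.\tag{19}$$

It remains to evaluate $\Phi$ under $\mathbb Q$. Put $\mathcal J=\mathbb E_{\mathbb Q}|\mu|^2/\sigma^4$. We have $\mathbb E_{\mathbb Q}[\mu\cdot Y]=n\sigma^2$ and $\mathbb E_{\mathbb Q}|Y|^2=n$, so the Cauchy–Schwarz inequality gives $\mathcal J\ge n$.

Since $\mathbb E_{\mathbb Q}[G|\Omega]=\mu$, we have $\mathbb E_{\mathbb Q}[H\cdot H']=\nu^2\mathcal J$. By (16), $\mathbb E_{\mathbb Q}\operatorname{div}\mu=\sigma^2\mathcal J$. Using $b+1/\beta=\sigma^2/\beta$, we obtain
$$\mathbb E_{\mathbb Q}\Phi=(n-\mathcal J)\Big(\frac\nu2-\frac{\sigma^2}\beta\Big)\le0,$$
because $\beta<0$.

The function $\Phi$ satisfies the growth condition of (17). Hence (19) gives $r=O(\sqrt d+\sqrt\eta)$, and (15) yields (4). ∎
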